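\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Asymptotically uniformly most powerful tests for nonsynchronously observed diffusions with state-dependent coefficients}
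\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We study parametric tests for a diffusion whose components are recorded at different times over a growing horizon. Ogihara and Ueno obtained asymptotically uniformly most powerful invariant (AUMPI) tests for a two-dimensional process with nonrandom coefficients, under the condition $nh_n^2\to0$ on the typical spacing $h_n$. We obtain AUMPI tests when both coefficients depend on the state, in any dimension, with no restriction on the spacing other than $h_n\to0$ and $nh_n\to\infty$. Drift and diffusion parameters may be tested jointly, and the sampling times are subject only to two second-moment bounds. The data are now neither Gaussian nor Markov. The main step is to prove local asymptotic normality for their exact likelihood, a problem left open by Ogihara (2023). The tests are based on a bias-corrected quasi-likelihood ratio, and the correction can be omitted when $nh_n^2\to0$.

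\medskip
\noindent
{\bf Keywords.} ergodic diffusions, local asymptotic normality, Malliavin calculus, nonsynchronous observations, optimal tests, quasi-likelihood ratio

\section{Introduction}

The components of a multivariate high-frequency record, such as the prices of several assets, are rarely observed together. Many questions asked of such records concern feedback from the state. One may ask whether a spread reverts to its mean, whether one series drives another, or whether a correlation changes with the level of a factor. To answer them, one needs tests for diffusions with state-dependent coefficients that use nonsynchronous data without loss of power.

The theory of tests with optimal local power goes back to Wald~\cite{wald}. For locally asymptotically normal (LAN) models with nuisance parameters, Choi, Hall and Schick~\cite{chs} formulated the notion of an asymptotically uniformly most powerful invariant (AUMPI) test.

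For synchronously observed ergodic diffusions, Gobet~\cite{gob02} proved the LAN property under $h_n\to0$ and $nh_n\to\infty$. Efficient quasi-likelihood estimators under $nh_n^p\to0$ were given by Kessler~\cite{kes} and Uchida and Yoshida~\cite{uy}. Tests were studied by De Gregorio and Iacus~\cite{dgi}, Kitagawa and Uchida~\cite{ku}, and Kawai and Uchida~\cite{kaw}. Recently, Nguyen~\cite{ngu} treated the exact maximum likelihood estimator when $h_n$ decays polynomially. All of these works use the Markov property of the sample.

For nonsynchronous data, Hayashi and Yoshida~\cite{hy} and Malliavin and Mancino~\cite{mm} constructed estimators of the covariation. On a fixed horizon and in dimension two, Ogihara and Yoshida~\cite{oy} developed a quasi-likelihood analysis, and Ogihara~\cite{ogi15} proved local asymptotic mixed normality. These two papers allow state dependence, but the drift cannot be estimated consistently on a fixed horizon. For a growing horizon, Ogihara~\cite{ogi23} proved the LAN property when the coefficients are nonrandom, and explicitly left random coefficients for future work. Ogihara and Uehara~\cite{oue} have since studied Gaussian quasi-likelihood estimation for nonsynchronously observed L\'evy processes, whose increments are again independent.

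The closest work is that of Ogihara and Ueno~\cite{ou}. They showed that quasi-likelihood ratio tests are AUMPI in the two-dimensional model of~\cite{ogi23}, assuming $nh_n^2\to0$ and polynomial growth of $nh_n$. Their observations form a Gaussian vector, so the exact likelihood is explicit and can be compared directly with the quasi-likelihood.

We improve their theorem in three directions. First, the drift and the diffusion coefficient may depend on the state, and the dimension is arbitrary. Our framework includes ergodic diffusions and error-correction models as well as nonrandom coefficients. Second, the rate conditions are reduced to $h_n\to0$ and $nh_n\to\infty$. This requires a new statistic, since the uncorrected one can have the wrong level when $nh_n^2\not\to0$. Third, both groups of parameters may be tested and perturbed simultaneously, and the chi-squared limit and consistency are proved without assuming that any functional of the sampling scheme converges. Remark~\ref{rem:compare} compares the assumptions in detail.

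Several ingredients come from earlier work. The representation of a score by a Malliavin weight is due to Gobet~\cite{gob01,gob02}. Revealing the hidden state at the ends of blocks is an idea of Gloter and Gobet~\cite{gg}, developed by Fukasawa and Ogihara~\cite{fo}. Our quasi-likelihood is the block version in~\cite[Section~2.4]{ou}, with the state replaced by its most recent observations as in~\cite{oy}. Removing the mean of an approximate score, and doing so by iterated simulation, are classical devices~\cite{bs,kuk,mt}. Our main estimate shows that the quasi-score, centered by its \emph{unconditional} mean, approximates the exact score in $L^2$ uniformly in the parameter. It yields both the LAN property and the convergence of the bias correction, and it requires no bounds on transition densities.

Section~\ref{sec:main} defines the tests and states the results. Section~\ref{sec:proofs} contains the proofs. We report no numerical experiments.

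\subsection*{Notation}

We write $\top$ for the transpose, $\mathcal{E}$ for an identity matrix or operator, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm. The length of an interval $I$ is $|I|$. The standard basis of $\R^d$ is $(\mathbf{e}_l)_{l=1}^d$, and $\|\cdot\|_q$ is the norm of $L^q(P)$. The symbol $\chi^2_r(\delta)$ denotes a chi-squared variable with $r$ degrees of freedom and noncentrality $\delta$. The positive constants $c$ and $C$ may change from line to line.

\section{Main results}\label{sec:main}

\subsection{Settings and the test statistic}

Let $W$ be a $d$-dimensional standard Wiener process with respect to a filtration $(\F_t)_{t\ge0}$, and let $X$ solve
\begin{equation}\label{eq:sde}
dX_t=\mu_t(X_t,\theta)\,dt+b_t(X_t,\sigma)\,dW_t,\qquad X_0=x_0\in\R^d.
\end{equation}
The parameter $\gamma=(\sigma,\theta)$ lies in $\Theta=\Theta_1\times\Theta_2$, where $\Theta_i\subset\R^{d_i}$ is a bounded convex open set containing zero. The true value is $\gamma_0=(\sigma_0,\theta_0)\in\Theta$. Put $\Sigma=bb^\top$. Throughout,
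\[
h_n\to0,\qquad T_n=nh_n\to\infty,\qquad \epsilon_n=\diag(n^{-1/2}\mathcal{E}_{d_1},T_n^{-1/2}\mathcal{E}_{d_2}).
\]
The component $X^l$ is observed at times $0=\tau^l_0<\dots<\tau^l_{M_l}=T_n$, and $I_i^l=(\tau^l_{i-1},\tau^l_i]$. The collection $\Pi_n$ of these times may be random. It is independent of $W$, and its law does not depend on $\gamma$. Let $P_{\gamma,n}$ be the law of $\Pi_n$ and the observed values, and let $E_\gamma$ denote expectation when the parameter is $\gamma$.

For $0\le r_i\le d_i$ with $r=r_1+r_2\ge1$, we test
\[
H_0:\ \sigma^{(1)}=\dots=\sigma^{(r_1)}=0,\quad \theta^{(1)}=\dots=\theta^{(r_2)}=0
\qquad\text{against}\qquad H_1:\ \text{not }H_0.
\]
Let $\overline\Theta_0$ be the set of points of $\overline\Theta$ that satisfy these constraints. The two problems of~\cite{ou} are the cases $r_2=0$ and $r_1=0$.

Choose positive integers $L_n$ such that $K_n=n/L_n$ satisfies
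\begin{equation}\label{eq:K}
K_n\to\infty,\qquad K_n^2h_n\to0.
\end{equation}
For example, $L_n=\lceil nh_n^{1/3}\rceil$ is always admissible. Put $\ell_n=K_nh_n$, $s_k=k\ell_n$ and $J_k=(s_{k-1},s_k]$. A block $J_k$, $1\le k\le L_n$, is \emph{good} if $k\ge2$ and every component is observed in $J_{k-1}$; otherwise it is \emph{bad}. For a good block, let $\hat X_k$ be the vector whose $l$-th entry is the last observation of $X^l$ in $J_{k-1}$. An interval $I_i^l$ is \emph{retained} if it is contained in a good block. The family
\[
\fF_k=\{|I_i^l|^{-1/2}1_{I_i^l}\mathbf{e}_l:\ I_i^l\subset J_k\text{ is retained}\}
\]
is orthonormal in $L^2(J_k;\R^d)$. For matrix-valued $G$ and vector-valued $F$, define
\[
Z_k=\Big(\int f_t^\top dX_t\Big)_{f\in\fF_k},\quad
S_k[G]=\Big(\int f_t^\top G_tf'_t\,dt\Big)_{f,f'\in\fF_k},\quad
v_k[F]=\Big(\int f_t^\top F_t\,dt\Big)_{f\in\fF_k}.
\]
Thus $Z_k$ consists of observed increments divided by the square roots of their time spans. Set $S_k(x,\sigma)=S_k[\Sigma(x,\sigma)]$ and $v_k(x,\theta)=v_k[\mu(x,\theta)]$. The quasi-log-likelihood functions are
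\begin{align*}
\HH_n^1(\sigma)&=-\frac12\sum_k\big\{Z_k^\top S_k^{-1}(\hat X_k,\sigma)Z_k+\log\det S_k(\hat X_k,\sigma)\big\},\\
\HH_n^2(\sigma,\theta)&=\sum_k v_k(\hat X_k,\theta)^\top S_k^{-1}(\hat X_k,\sigma)\Big\{Z_k-\frac12v_k(\hat X_k,\theta)\Big\}.
\end{align*}
Here and below, terms with $\fF_k=\emptyset$ are zero. The quasi-score and its bias are
\[
\GG_n(\gamma)=\begin{pmatrix}\partial_\sigma\HH_n^1(\sigma)\\ \partial_\theta\HH_n^2(\sigma,\theta)\end{pmatrix},
\qquad B_n(\gamma)=E_\gamma[\GG_n(\gamma)\mid\Pi_n].
\]

Fix any $\gamma_{[0]}\in\overline\Theta$. Given $\gamma_{[j]}=(\sigma_{[j]},\theta_{[j]})$, let $\gamma_{[j+1]}$ be a measurable maximizer over $\overline\Theta$ of
\[
\LL_{n,j}(\gamma)=\HH_n^1(\sigma)+\HH_n^2(\sigma_{[j]},\theta)-\gamma^\top\beta_j.
\]
The maximizations in $\sigma$ and $\theta$ are separate. Our results hold for each of the following choices of $\beta_j$.
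\begin{itemize}
\item[(a)] \emph{Exact correction:} $\beta_j=B_n(\gamma_{[j]})$.
\item[(b)] \emph{Simulated correction:} $\beta_j$ is the average of $\GG_n(\gamma_{[j]})$ over independent samples drawn from~\eqref{eq:sde} with parameter $\gamma_{[j]}$ at the times $\Pi_n$. The number of samples tends to infinity with $n$, at any speed.
\item[(c)] \emph{No correction:} $\beta_j=0$, provided that $n\ell_n^2\to0$.
\end{itemize}
Whenever $nh_n^2\to0$, choice (c) is available by letting $K_n$ grow slowly. It gives the adaptive block statistics of~\cite{ou}, adapted to state dependence.

Finally, put $j_n=\lceil\log n\rceil$, $\LL_n=\LL_{n,j_n}$ and $\hat\gamma_n=\gamma_{[j_n+1]}$. The test statistic is
\[
\mathcal{T}_n=2\Big(\max_{\gamma\in\overline\Theta}\LL_n(\gamma)-\max_{\gamma\in\overline\Theta_0}\LL_n(\gamma)\Big).
\]

\subsection{Consistency of the tests}

Let $A$ be a fixed matrix with $d$ columns such that $\mu$ and $b$ depend on $x$ only through $Ax$, and put $V(x)=1+|Ax|$.

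\begin{assumption}
For $0\le i\le3$ and $0\le j\le4$, the derivatives $\partial_x^i\partial_\theta^j\mu$ and $\partial_x^i\partial_\sigma^jb$ exist and are continuous on $[0,\infty)\times\R^d\times\overline\Theta$. They are bounded, except that for $\partial_\theta^j\mu$ we require only $|\partial_\theta^j\mu|\le CV(x)$. Moreover, $\Sigma\ge c\mathcal{E}_d$, and there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\[
|\partial_\theta^j(\mu_t-\mu_s)(x,\theta)|+|\partial_\sigma^j(b_t-b_s)(x,\sigma)|\le\omega(|t-s|)V(x),\qquad 0\le j\le2.
\]
\end{assumption}

\begin{assumption}
For every $q$, $\sup_{\gamma\in\overline\Theta}\sup_{t\ge0}E_\gamma|AX_t|^q<\infty$. For some $\varrho>1$, the strong mixing coefficient between $AX_s$ and $AX_{s+t}$ is at most $C(1+t)^{-\varrho}$, for all $s,t\ge0$ and $\gamma\in\overline\Theta$.
\end{assumption}

For nonrandom coefficients we take $A=0$, and (A2) is trivially true. For time-homogeneous coefficients and $A=\mathcal{E}_d$, a standard sufficient condition is (A1) together with $x^\top\mu(x,\theta)\le C-c|x|^2$; see~\cite{ver}. Intermediate choices of $A$ cover error-correction models, in which $AX$ is ergodic although $X$ is not.

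Let $N_j$ be the number of pairs $(l,i)$ with $\tau_i^l\in((j-1)h_n,jh_n]$.

\begin{assumption}
The following sequence is tight:
\[
\mathcal{Q}_n=\frac1n\sum_{j=1}^nN_j^2+\frac1{nh_n^2}\sum_{l,i}|I_i^l|^2.
\]
\end{assumption}

The last assumption is an identifiability condition of the kind used in~\cite{ou}.

\begin{assumption}
For all sufficiently large $T$ and all $(\sigma,\theta)\in\overline\Theta$,
\begin{align*}
\frac1T\int_0^TE_{\gamma_0}|\Sigma_t(X_t,\sigma)-\Sigma_t(X_t,\sigma_0)|^2dt&\ge c|\sigma-\sigma_0|^2,\\
\frac1T\int_0^TE_{\gamma_0}|\mu_t(X_t,\theta)-\mu_t(X_t,\theta_0)|^2dt&\ge c|\theta-\theta_0|^2.
\end{align*}
\end{assumption}

\begin{thm}\label{thm:null}
Assume (A1)--(A4). If $H_0$ is true, then $\mathcal{T}_n\overset{d}{\to}\chi_r^2$.
\end{thm}

\begin{thm}\label{thm:alt}
Assume (A1)--(A4). If $H_1$ is true, then there is $c>0$ such that, for every sequence $a_n=o(T_n)$, $P(\mathcal{T}_n\le a_n)\to0$ and, for nonrandom $\Pi_n$, $P(\mathcal{T}_n\le cT_n)\to0$.
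\end{thm}

\begin{rem}
Some correction is needed when $nh_n^2\not\to0$. Let $dX_t=\theta\,dt+e^\sigma dW_t$ be observed at the times $ih_n$, and test $\sigma=0$ with $\beta_j=0$. Under $H_0$, with probability tending to one, $\mathcal{T}_n=n'(\bar z-1-\log\bar z)$. Here $n'\sim n$, and $\bar z$ is the mean of the squares of $n'$ independent $\mathcal{N}(\theta_0\sqrt{h_n},1)$ variables. If $nh_n^2\to a\in(0,\infty)$, the limit of $\mathcal{T}_n$ is therefore $\chi_1^2(a\theta_0^4/2)$.
\end{rem}

\subsection{Local asymptotic normality and the AUMPI property}

Write $\bar X_k=X_{s_{k-1}}$. Let $\I_k(x)$ be the Fisher information of $\mathcal{N}(0,S_k(x,\sigma))$ at $\sigma_0$:
\begin{equation}\label{eq:I}
[\I_k(x)]_{pq}=\frac12\tr\big(S_k^{-1}\,\partial_{\sigma^{(p)}}S_k\,S_k^{-1}\,\partial_{\sigma^{(q)}}S_k\big)(x,\sigma_0).
\end{equation}
Define $\Gamma_n=\diag(\Gamma_{1,n},\Gamma_{2,n})$ by
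\[
\Gamma_{1,n}=\frac1n\sum_kE_{\gamma_0}[\I_k(\bar X_k)\mid\Pi_n],\qquad
\Gamma_{2,n}=\frac1{T_n}\int_0^{T_n}E_{\gamma_0}\big[(\partial_\theta\mu_t^\top\Sigma_t^{-1}\partial_\theta\mu_t)(X_t,\gamma_0)\big]dt.
\]
Put $\Delta_n(\gamma)=\epsilon_n(\GG_n(\gamma)-B_n(\gamma))$ and $\Delta_n=\Delta_n(\gamma_0)$.

\begin{thm}\label{thm:lan}
Assume (A1)--(A4). Then $\|\Gamma_n\|+\|\Gamma_n^{-1}\|=O_p(1)$. Under $\gamma_0$, we have $\Gamma_n^{-1/2}\Delta_n\overset{d}{\to}\mathcal{N}(0,\mathcal{E}_{d_1+d_2})$ and, for every bounded sequence $(u_n)$,
\[
\log\frac{dP_{\gamma_0+\epsilon_nu_n,n}}{dP_{\gamma_0,n}}=u_n^\top\Delta_n-\frac12u_n^\top\Gamma_nu_n+o_p(1).
\]
Furthermore, $\epsilon_n^{-1}(\hat\gamma_n-\gamma_0)=\Gamma_n^{-1}\Delta_n+o_p(1)$.
\end{thm}

The matrix $\Gamma_{2,n}$ is the information per unit time in a continuous record of $X$. Hence nonsynchronous sampling causes no first-order loss for the drift.

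The optimality notion of~\cite{chs} refers to a limiting information matrix, so we introduce the condition
\begin{equation}\label{eq:conv}
\Gamma_n\overset{P}{\to}\Gamma\quad\text{for a nonrandom matrix }\Gamma.
\end{equation}
By Theorem~\ref{thm:lan}, such a limit is positive definite. For nonrandom times, every subsequence has a further subsequence along which~\eqref{eq:conv} holds. Section~\ref{sec:stationary} verifies~\eqref{eq:conv} for stationary sampling.

Let $\gamma_0$ satisfy $H_0$. Split $u=(u_\vartheta,u_\eta)$ into the $r$ tested coordinates and the remaining coordinates of both $\sigma$ and $\theta$. Split $\Gamma$ accordingly, and put
\[
\Gamma^*=\Gamma_{\vartheta\vartheta}-\Gamma_{\vartheta\eta}\Gamma_{\eta\eta}^{-1}\Gamma_{\eta\vartheta}.
\]
Terms with the index $\eta$ are dropped if $r=d_1+d_2$. For tests $\psi_n'$, write $\pi_n(u)=E_{\gamma_0+\epsilon_nu}[\psi_n']$. Following~\cite{chs}, the tests have \emph{asymptotic level} $\alpha$ if $\limsup_n\pi_n(0,u_\eta)\le\alpha$ for all $u_\eta$. They are \emph{asymptotically invariant} if, for each $u_\eta^0$, every subsequence has a further subsequence along which
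\begin{equation}\label{eq:inv}
\pi_n(u_\vartheta,\ u_\eta^0-\Gamma_{\eta\eta}^{-1}\Gamma_{\eta\vartheta}u_\vartheta)\to E\varphi\big(N+(\Gamma^*)^{1/2}u_\vartheta\big)\quad\text{for all }u_\vartheta,
\end{equation}
where $N\sim\mathcal{N}(0,\mathcal{E}_r)$ and $\varphi:\R^r\to[0,1]$ is invariant under orthogonal maps. A sequence with these two properties is \emph{AUMPI} if, at every $u$ with $u_\vartheta\ne0$, the lower limit of its power is at least the upper limit of the power of any other such sequence.

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi_r^2$, and let $\psi_n=1_{\{\mathcal{T}_n\ge c_\alpha\}}$.

\begin{thm}\label{thm:aumpi}
Assume (A1)--(A4) and~\eqref{eq:conv}, and let $\gamma_0$ satisfy $H_0$. Then $(\psi_n)$ is AUMPI at level $\alpha$, and for every $u\in\R^{d_1+d_2}$,
\begin{equation}\label{eq:power}
E_{\gamma_0+\epsilon_nu}[\psi_n]\to P\big(\chi_r^2(u_\vartheta^\top\Gamma^*u_\vartheta)\ge c_\alpha\big).
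\end{equation}
If~\eqref{eq:conv} holds only along a subsequence, the conclusions hold along that subsequence.
\end{thm}

Since $\Gamma$ is block diagonal, knowledge of $\theta$ does not change $\Gamma^*$ when $r_2=0$, and knowledge of $\sigma$ does not change it when $r_1=0$. The tests are thus also AUMPI in the submodels considered in~\cite{ou}, where only one group of parameters is perturbed.

\subsection{Stationary sampling schemes}\label{sec:stationary}

Let $\mathsf{N}^1,\dots,\mathsf{N}^d$ be simple point processes on $\R$ that are jointly stationary and ergodic. Suppose that $E[\mathsf{N}^l((0,1])^2]<\infty$ and that the first positive point of each $\mathsf{N}^l$ has finite mean. Independent Poisson processes are an example.

\begin{prop}\label{prop:stat}
Let $X^l$ be observed at $0$, at $T_n$, and at $h_nt$ for the points $t\in(0,n)$ of $\mathsf{N}^l$. Then (A3) holds. Assume in addition (A1) and (A2), that the coefficients do not depend on $t$, and that the law of $AX_t$ under $\gamma_0$ converges in total variation to $\nu$. Then~\eqref{eq:conv} holds with
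\[
\Gamma=\diag\Big(\int\mathcal{J}\,d\nu,\ \int\partial_\theta\mu^\top\Sigma^{-1}\partial_\theta\mu\,d\nu\Big).
\]
Here $\mathcal{J}(x)$ is the limiting Fisher information per unit time, at $\sigma_0$, of a Brownian motion with covariance $\Sigma(x,\sigma)$ whose $l$-th component is observed at the points of $\mathsf{N}^l$. Both integrands are regarded as functions of $Ax$.
\end{prop}

\begin{rem}\label{rem:compare}
For $A=0$, our (A1) and (A2) follow from the regularity assumption of~\cite{ou}. We take the parameter sets to be convex, where~\cite{ou} assumes a Sobolev inequality. Our (A3) replaces the abstract convergence conditions on the sampling scheme in~\cite{ou}; it neither implies them nor follows from them. However, it follows from the moment conditions that are used, together with mixing, to verify them in~\cite[Section~2.4]{ogi23}. Indeed,
\begin{equation}\label{eq:wait}
\sum_i|I_i^l|^2=2\int_0^{T_n}\big(\min\{\tau_i^l:\tau_i^l\ge t\}-t\big)\,dt.
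\end{equation}
Hence $\sup_nE\mathcal{Q}_n<\infty$ if $EN_j^2\le C$ and, for some $q>1$, each subinterval of $[0,T_n]$ of length $uh_n$ contains no observation of $X^l$ with probability at most $Cu^{-q}$. Note also that (A3) does not force the largest gap to tend to zero. This matters for Poisson sampling when $h_n\log n\not\to0$.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preparations}

It suffices to prove Theorems~\ref{thm:null}, \ref{thm:alt} and~\ref{thm:lan} for nonrandom schemes with $\sup_n\mathcal{Q}_n<\infty$. Indeed, a bound or limit valid for every such sequence is valid uniformly over the schemes with $\mathcal{Q}_n\le M$, for each fixed $M$, as one sees by selecting a nearly worst scheme for each $n$. We can then condition on $\Pi_n$ and use (A3). Conditioning does not change the likelihood ratio, since the law of $\Pi_n$ is free of $\gamma$. We therefore take the times to be nonrandom until the proof of Theorem~\ref{thm:aumpi}.

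We drop the index $n$ from $h,T,K,L,\ell$ and take $n$ large. Note that $K\ell\to0$ and $L=T/\ell\to\infty$. Assumptions (A1)--(A3) are in force, and $E=E_{\gamma_0}$. \emph{Every estimate that does not invoke (A4) is uniform in the true value $\gamma_0\in\overline\Theta$.} An omitted parameter is the true one. A dot denotes the derivative in $\sigma$ along a fixed unit vector. We write $U=R(a)$ if $\|U\|_q\le C_qa$ for every $q$, with $C_q$ independent of $n$, of the block and of the parameters.

Call a family \emph{complete} on an interval $J$ if it consists of the functions $|I|^{-1/2}1_I\mathbf{e}_l$, where for each $l$ the intervals $I$ form a finite partition of $J$. The nonempty intervals $I_i^l\cap J_k$ define a complete family $\fF_k^+\supset\fF_k$ on $J_k$. Let $m_k=\#\fF_k$ and $m_k^+=\#\fF_k^+$. Let $e_k$ be the sum of $|I_i^l\cap J_k|$ over all intervals that are not retained. Finally, put
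\[
O_k^{ll'}=\sum_{I,I'}\frac{|I\cap I'|^2}{|I||I'|},
\]
where $I$ and $I'$ run over the retained intervals in $J_k$ of the components $l$ and $l'$, respectively.

\begin{lem}\label{lem:blocks}
\begin{itemize}
\item[(i)] $\sum_k(m_k^+)^2\le CKn$ and $\sum_km_k^+\le Cn$.
\item[(ii)] $\sum_k(m_k^+-m_k)=o(n)$ and $\sum_ke_k=o(T)$.
\item[(iii)] For each $\delta>0$ there is $c_\delta>0$ such that, for large $n$, $\min_{l,l'}O_k^{ll'}\ge c_\delta K$ for all but at most $\delta L$ blocks.
\end{itemize}
\end{lem}

\begin{proof}
(i) The number $m_k^+$ is at most $d$ plus the sum of $N_j$ over the cells $((j-1)h,jh]$ that meet $J_k$. A block meets at most $K+2$ cells, and a cell meets at most two blocks. Both bounds follow from the Cauchy--Schwarz inequality and $\sum_jN_j^2\le Cn$.

(ii) If $k\ge2$ and $J_k$ is bad, then $J_{k-1}$ lies in a single observation interval. The number of bad blocks is therefore at most
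\[
1+\ell^{-2}\sum_{l,i}|I_i^l|^2\le1+CL/K=o(L).
\]
By (i), these blocks contribute at most $(o(L)Kn)^{1/2}=o(n)$ to $\sum_km_k^+$. For good blocks, $m_k^+-m_k\le2d$. This proves the first assertion. An interval that is not retained either lies in a bad block or has some $s_k$ in its interior. Those of the first kind have total length $o(T)$. There are at most $dL$ of the second kind, and their total length is at most $(dL\cdot Cnh^2)^{1/2}=O(T/\sqrt K)$.

(iii) For $a\ge1$, let $D_a$ be the union of the observation intervals that are not retained or are longer than $ah$. Its measure is at most $o(T)+CT/a$. Together with (i), this shows that all but $o(L)+CL/a$ blocks satisfy $|D_a\cap J_k|\le\ell/2$ and $m_k^+\le aK$. In such a block, consider the nonempty intersections $I\cap I'$ with $|I|,|I'|\le ah$. There are at most $aK$ of them, and they cover a set of measure at least $\ell/2$. Hence
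\[
O_k^{ll'}\ge(ah)^{-2}\frac{(\ell/2)^2}{aK}=\frac{K}{4a^3}.
\]
It remains to take $a$ large.
\end{proof}

Orthonormality gives
\begin{equation}\label{eq:bessel}
\|S_k[G]\|\le\sup_{t\in J_k}\|G_t\|,\qquad |v_k[F]|^2\le\int_{J_k}|F_t|^2dt,\qquad S_k(x,\sigma)\ge c\mathcal{E}.
\end{equation}
Thus $S_k$, $S_k^{-1}$ and their derivatives in $(x,\sigma)$ are bounded in operator norm, whatever the size of $m_k$, and $|\partial_\theta^jv_k|\le C\sqrt\ell\,V(x)$.

For bad blocks, set $\hat X_k=\bar X_k$; this does not affect any statistic. Define
\[
Z_k^0=\Big(\int f_t^\top b_t(\bar X_k)dW_t\Big)_{f\in\fF_k},\quad
\zeta_k=\Big(\int f_t^\top b_t(X_t)dW_t\Big)_{f\in\fF_k},\quad
\rho_k=Z_k-v_k(\hat X_k)-\zeta_k.
\]
We have $X_t-X_s=R(|t-s|^{1/2})$ for $|t-s|\le1$. The Burkholder--Davis--Gundy inequality, applied to each coordinate, and Minkowski's inequality then give
\begin{equation}\label{eq:basic}
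\hat X_k-\bar X_k=R(\sqrt\ell),\quad Z_k^0=R(\sqrt{m_k}),\quad Z_k-Z_k^0=R(\sqrt{m_k\ell}),\quad \rho_k=R(\ell).
\end{equation}
The last bound follows from~\eqref{eq:bessel} with $F_t=\mu_t(X_t)-\mu_t(\hat X_k)$.

\begin{lem}\label{lem:var}
There is $q>2$ with the following properties.
\begin{itemize}
\item[(i)] If $U_k$ is a function of $AX_{s_k}$, then $\Var(\sum_kU_k)\le C\ell^{-1}\sum_k\|U_k\|_q^2$.
\item[(ii)] If $U_k$, $k\ge2$, is a function of $AX_{s_{k-2}}$ and the increments of $W$ on $[s_{k-2},s_k]$, then
\[
\Var\Big(\sum_kU_k\Big)\le C\sum_k\big(\|U_k\|_2^2+\ell^{-1}\|E[U_k|\F_{s_{k-2}}]\|_q^2\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
Choose $q$ with $\varrho'=\varrho(1-2/q)>1$. By (A2) and Davydov's covariance inequality, the covariances in (i) are at most $C(1+|k-k'|\ell)^{-\varrho'}\|U_k\|_q\|U_{k'}\|_q$ in absolute value. Since $\sum_{j\ge0}(1+j\ell)^{-\varrho'}\le C/\ell$, (i) follows. In (ii), the variables $U_k-E[U_k|\F_{s_{k-2}}]$ are orthogonal at lags of two or more, and (i) applies to the conditional expectations.
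\end{proof}

The next two lemmas describe the Gaussian model obtained by freezing the state at $x$.

\begin{lem}\label{lem:proj}
Fix $x$ and $\sigma$. Let $F_t$ be a partial derivative in $\theta$ of $\mu_t(x,\theta)$ of order $0$, $1$ or $2$, and put $p_k[F]=\sum_{f\in\fF_k}(S_k^{-1}(x,\sigma)v_k[F])_f\,f$. Then
\[
\int_{J_k}|p_k[F]_t-\Sigma_t^{-1}(x,\sigma)F_t|^2dt\le CV(x)^4\,\bar e_k,
\]
where $\bar e_k=\ell\omega(\ell)^2+e_k$ satisfies $\sum_k\bar e_k=o(T)$.
\end{lem}

\begin{proof}
The function $p_k[F]$ is the orthogonal projection of $\Sigma^{-1}F$ onto the span of $\fF_k$ for the inner product $\int f^\top\Sigma f'dt$. The corresponding norm is equivalent to the $L^2$ norm. Compare $p_k[F]$ with the element of the span whose $l$-th component equals that of $\Sigma_{s_{k-1}}^{-1}F_{s_{k-1}}$ on the retained intervals $I_i^l\subset J_k$ and vanishes elsewhere. The bound follows from (A1), and the last assertion from Lemma~\ref{lem:blocks}(ii).
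\end{proof}

For any finite orthonormal family $\fF$ in $H=L^2(J;\R^d)$, define $S(x)$ and $\I(x)$ as we did for $\fF_k$. Put $Z^0=(\int f^\top b_t(x)dW_t)_{f\in\fF}$ and
\[
g(x,z)=\frac12\tr\{Q(x)(zz^\top-S(x))\},\qquad Q=S^{-1}\dot SS^{-1}.
\]
Thus $g(x,Z^0)$ is the Gaussian score in the chosen direction. Define $\sA:H\to\R^{\fF}$ by $\sA u=(\int f^\top b_t(x)u_t\,dt)_f$. Then $S=\sA\sA^*$, and $\sP=\sA^*S^{-1}\sA$ is the orthogonal projection onto the span of the functions $b(x)^\top f$. A subscript $k$ indicates that $\fF=\fF_k$.

\begin{lem}\label{lem:rank}
Let $\fF\subset\fF^+$ be orthonormal families of sizes $m$ and $m^+$, and mark the objects built from $\fF^+$ with a plus sign. Then
\[
E|g^+(x,Z^{0+})-g(x,Z^0)|^2+\|\I^+(x)-\I(x)\|\le C(m^+-m).
\]
\end{lem}

\begin{proof}
Let $\sR$ be multiplication by $b^{-1}\dot\Sigma(b^{-1})^\top$ on $H$. It is bounded, and $\dot S=\sA\sR\sA^*$. Hence $g$ is the centered quadratic form in $W$ with kernel $\frac12\sA^*Q\sA=\frac12\sP\sR\sP$. Since $\sP^+-\sP$ is a projection of rank $m^+-m$,
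\[
E|g^+-g|^2=\frac12|\sP^+\sR\sP^+-\sP\sR\sP|^2\le2\|\sR\|^2(m^+-m).
\]
Also $E[g^+g]=\frac12\tr(\sP\sR\sP\sR)=E[g^2]$, so that $E[(g^+)^2]-E[g^2]=E|g^+-g|^2$. The left-hand side is the quadratic form of $\I^+-\I$ in the chosen direction, which is arbitrary.
\end{proof}

\subsection{Asymptotic behavior of the quasi-log-likelihood functions}

Put $\bar\mu_t=\mu_t(X_t,\theta)-\mu_t(X_t,\theta_0)$. With $S_k$ evaluated at $x=\bar X_k$, define
\begin{align*}
\Y_{1,n}(\sigma)&=-\frac1{2n}\sum_kE\Big[\tr\big(S_k^{-1}(\sigma)S_k(\sigma_0)\big)-m_k+\log\frac{\det S_k(\sigma)}{\det S_k(\sigma_0)}\Big],\\
\Y_{2,n}(\sigma,\theta)&=-\frac1{2T}\int_0^TE[\bar\mu_t^\top\Sigma_t^{-1}(X_t,\sigma)\bar\mu_t]\,dt.
\end{align*}
These functions and their gradients vanish at $\sigma=\sigma_0$ and at $\theta=\theta_0$, respectively. Moreover, $\partial_\sigma^2\Y_{1,n}(\sigma_0)=-\Gamma_{1,n}$, $\partial_\theta^2\Y_{2,n}(\gamma_0)=-\Gamma_{2,n}$, and their derivatives of order up to three are uniformly bounded.

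\begin{lem}\label{lem:hess}
We have
\begin{gather}
E\sup_\sigma|\partial_\sigma^3\HH_n^1|\le Cn,\qquad E\sup_\gamma|\partial_\gamma^j\partial_\theta\HH_n^2|\le CT\quad(j=1,2),\label{eq:third}\\
E\sup_\sigma|n^{-1}\partial_\sigma^2\HH_n^1-\partial_\sigma^2\Y_{1,n}|+E\sup_\gamma|T^{-1}\partial_\theta^2\HH_n^2-\partial_\theta^2\Y_{2,n}|\to0.\label{eq:ulln}
\end{gather}
In particular,
\begin{equation}\label{eq:jac}
E|\epsilon_n\partial_\gamma\GG_n(\gamma_0)\epsilon_n+\Gamma_n|\to0.
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from $|\partial_\sigma^3\HH_n^1|\le C\sum_k(|Z_k|^2+m_k)$. Next, with all coefficients evaluated at $\hat X_k$,
\begin{equation}\label{eq:H2}
\partial_\theta\HH_n^2(\gamma)=-\sum_k\partial_\theta v_k(\theta)^\top S_k^{-1}(\sigma)\{v_k(\theta)-v_k(\theta_0)\}+\mathcal{R}_n(\gamma),
\end{equation}
where $\mathcal{R}_n(\gamma)=\sum_k\partial_\theta v_k(\theta)^\top S_k^{-1}(\sigma)(\zeta_k+\rho_k)$. Let $y_k$ be a derivative in $\gamma$, of order at most three, of a column of $S_k^{-1}\partial_\theta v_k$. It is $\F_{s_{k-1}}$-measurable and is $R(\sqrt\ell)$. By orthonormality, the variables $y_k^\top\zeta_k$ are martingale differences of size $R(\sqrt\ell)$. Also $y_k^\top\rho_k=R(\ell^{3/2})$. Hence $\partial_\gamma^j\mathcal{R}_n(\gamma)=R(\sqrt T+T\sqrt\ell)$ for $j\le3$. Sobolev's inequality on the bounded convex set $\Theta$ gives
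\[
E\sup_\gamma|\partial_\gamma^j\mathcal{R}_n|=o(T),\qquad j\le2.
\]
The first sum in~\eqref{eq:H2} and its derivatives are bounded by $C\ell\sum_kV(\hat X_k)^2$. This proves~\eqref{eq:third}.

By~\eqref{eq:third} and a finite net argument, it suffices to prove~\eqref{eq:ulln} at a fixed parameter value. In $\partial_\sigma^2\HH_n^1(\sigma)$, replace $(\hat X_k,Z_k)$ by $(\bar X_k,Z_k^0)$. By~\eqref{eq:basic}, the $L^1$ error is $O(n\sqrt\ell)$. Next, replace the $k$-th term by its conditional expectation given $\F_{s_{k-1}}$. The error is a martingale with variance at most $C\sum_km_k=O(n)$. The resulting sum has mean $n\partial_\sigma^2\Y_{1,n}(\sigma)$. By Lemma~\ref{lem:var}(i), its variance is at most $C\ell^{-1}\sum_km_k^2=O(n^2/T)$.

For $\HH_n^2$, the $\theta$-derivative of the first sum in~\eqref{eq:H2} consists of terms
\[
v_k[F]^\top S_k^{-1}v_k[F']=\int_{J_k}p_k[F]^\top F'\,dt,
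\]
with $F,F'$ as in Lemma~\ref{lem:proj}. Replacing them by $\int_{J_k}F^\top\Sigma^{-1}F'dt$ costs at most $C\sum_k(\ell\bar e_k)^{1/2}=o(T)$ in $L^1$. Replacing $\hat X_k$ by $\bar X_k$ costs $O(T\sqrt\ell)$. The resulting sum has mean $T\partial_\theta^2\Y_{2,n}+O(T\sqrt\ell)$ and, by Lemma~\ref{lem:var}(i), variance $O(T)$. This proves~\eqref{eq:ulln}.

Finally, the only nonzero off-diagonal block in~\eqref{eq:jac} is $(nT)^{-1/2}\partial_\sigma\partial_\theta\HH_n^2$. It is $O(\sqrt h)$ in $L^1$ by~\eqref{eq:third}.
\end{proof}

\begin{lem}\label{lem:ident}
Assume (A4). For large $n$ and all $\gamma\in\overline\Theta$,
\[
\Y_{1,n}(\sigma)\le-c|\sigma-\sigma_0|^2,\qquad\Y_{2,n}(\sigma,\theta)\le-c|\theta-\theta_0|^2.
\]
Consequently, $c\mathcal{E}\le\Gamma_n\le C\mathcal{E}$.
\end{lem}

\begin{proof}
The second inequality is immediate from (A4). For the first, put $a=|\sigma-\sigma_0|$ and $G_{k,t}=\Sigma_t(\bar X_k,\sigma)-\Sigma_t(\bar X_k,\sigma_0)$. Let $\bar G_k=G_{k,s_{k-1}}$, so that $|\bar G_k|\le Ca$. The eigenvalues of $S_k^{-1}(\sigma)S_k(\sigma_0)$ lie in a fixed compact subset of $(0,\infty)$, on which $y-1-\log y\ge c(y-1)^2$. Therefore
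\[
-\Y_{1,n}(\sigma)\ge\frac cn\sum_kE|S_k[G_k]|^2\ge\frac c{2n}\sum_kE|S_k[\bar G_k]|^2-C\omega(\ell)^2a^2,
\]
where the second step uses~\eqref{eq:bessel} and (A1). Now $|S_k[\bar G_k]|^2=\sum_{l,l'}[\bar G_k]_{ll'}^2O_k^{ll'}$. By Lemma~\ref{lem:blocks}(iii),
\[
\frac1n\sum_kE|S_k[\bar G_k]|^2\ge c_\delta\Big(\frac1L\sum_kE|\bar G_k|^2-C\delta a^2\Big).
\]
The average on the right differs from the first time average in (A4) by at most $C(\omega(\ell)+\sqrt\ell)a^2$. Choose $\delta$ small and then $n$ large. The lower bound for $\Gamma_n$ follows by letting $\gamma\to\gamma_0$.
\end{proof}

We next approximate the centered quasi-score by a martingale. Collecting the coordinate directions of $\sigma$, we regard $g_k$ as $\R^{d_1}$-valued and set
\[
\mathcal{M}_n=\sum_k\xi_k,\qquad
\xi_k=\epsilon_n\begin{pmatrix}g_k(\bar X_k,Z_k^0)\\ \int_{J_k}(b_t^{-1}\partial_\theta\mu_t)^\top(\bar X_k)\,dW_t\end{pmatrix}.
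\]

\begin{lem}\label{lem:qscore}
We have
\[
\|\Delta_n-\mathcal{M}_n\|_2\to0,\qquad E[\Delta_n\Delta_n^\top]-\Gamma_n\to0,\qquad|\epsilon_nB_n(\gamma_0)|\le C\sqrt n\,\ell.
\]
Under (A4), $\Gamma_n^{-1/2}\Delta_n\overset{d}{\to}\mathcal{N}(0,\mathcal{E})$.
\end{lem}

\begin{proof}
\emph{The diffusion part.} Fix a coordinate of $\sigma$. The corresponding entry of $\GG_n(\gamma_0)$ is $\sum_kg_k(\hat X_k,Z_k)$. Put $U_k=g_k(\hat X_k,Z_k)-g_k(\bar X_k,Z_k^0)$. By~\eqref{eq:basic}, $U_k=R(m_k\sqrt\ell)$. We claim that
\begin{equation}\label{eq:bias}
E[U_k|\F_{s_{k-2}}]=R(m_k\ell).
\end{equation}
Let $f$ be a unit vector in the span of $\fF_k$. Expand $(\int f^\top dX)^2$ and condition on $\F_{s_{k-1}}$. The square of the stochastic integral gives $\int f_t^\top E[\Sigma_t(X_t)|\F_{s_{k-1}}]f_t\,dt$. By It\^o's formula for $x\mapsto\Sigma_t(x)$ with $t$ fixed, this is within $C\ell V(\bar X_k)$ of $\int f_t^\top\Sigma_t(\bar X_k)f_t\,dt$. The square of the drift integral contributes at most $C\ell V(\bar X_k)^2$. In the cross term we may replace $\mu_t(X_t)$ by $\mu_t(X_t)-\mu_t(\bar X_k)$, so its contribution is at most $C\ell V(\bar X_k)$. These bounds are uniform in $f$, and hence
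\[
\big\|E[Z_kZ_k^\top|\F_{s_{k-1}}]-S_k(\bar X_k)\big\|\le C\ell V(\bar X_k)^2.
\]
Using this and a Taylor expansion around $X_{s_{k-2}}$, we obtain
\begin{align*}
E[U_k|\F_{s_{k-1}}]&=\frac12\tr\{Q_k(\hat X_k)(S_k(\bar X_k)-S_k(\hat X_k))\}+R(m_k\ell)\\
&=\frac12\sum_l\tr(Q_k\partial_{x^l}S_k)(X_{s_{k-2}})\,(\bar X_k^l-\hat X_k^l)+R(m_k\ell).
\end{align*}
For a good block, $\bar X_k^l-\hat X_k^l$ is an increment of $X^l$ inside $J_{k-1}$. Its conditional mean given $\F_{s_{k-2}}$ is thus $R(\ell)$, which proves~\eqref{eq:bias}. Lemmas~\ref{lem:var}(ii) and~\ref{lem:blocks}(i) now give
\[
\Var\Big(\sum_kU_k\Big)\le C\ell\sum_km_k^2\le CK\ell n=o(n),\qquad\Big|E\sum_kU_k\Big|\le Cn\ell.
\]

\emph{The drift part.} Fix a coordinate of $\theta$, and let $F$ be the corresponding derivative of $\mu$ at $(\hat X_k,\theta_0)$. By~\eqref{eq:H2}, the corresponding entry of $\GG_n(\gamma_0)$ is
\[
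\sum_k\int_{J_k}p_k[F]_t^\top b_t(X_t)\,dW_t+\sum_kU_k',\qquad U_k'=v_k[F]^\top S_k^{-1}(\hat X_k)\rho_k=R(\ell^{3/2}).
\]
By Lemma~\ref{lem:proj} and the It\^o isometry, the first sum differs from $\sqrt T$ times the corresponding entry of $\mathcal{M}_n$ by $o(\sqrt T)$ in $L^2$. The second sum has variance $O(T\ell)$ by Lemma~\ref{lem:var}(ii), and mean $O(T\sqrt\ell)$. Since $T\ell\le n\ell^2$, the first and third assertions follow.

\emph{The martingale.} Given $\F_{s_{k-1}}$, the two parts of $\xi_k$ are a centered quadratic form and a linear form in a Gaussian vector, so they are uncorrelated. It follows that $E[\mathcal{M}_n\mathcal{M}_n^\top]=\Gamma_n+O(\sqrt\ell)$, which gives the second assertion. The matrix $E[\xi_k\xi_k^\top|\F_{s_{k-1}}]$ is a function of $A\bar X_k$ of size $R(m_k/n+\ell/T)$. By Lemma~\ref{lem:var}(i), the entries of its sum over $k$ have variance $O(1/T)$. Moreover,
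\[
\sum_kE|\xi_k|^4\le C\sum_k(m_k^2/n^2+\ell^2/T^2)=O(1/L).
\]
The last assertion follows from Lemma~\ref{lem:ident} and the martingale central limit theorem.
\end{proof}

\subsection{Approximation of the exact score}

Let $\mathcal{C}$ be the class of $C^1$ functions that have polynomial growth together with their gradients. Let $\fF$ be complete on $J=(s,s+\lambda]$, start~\eqref{eq:sde} from $X_s=x$, and put $Z=(\int f^\top dX)_{f\in\fF}$. A square-integrable functional $w(x)$ of the increments of $W$ on $J$ is called a \emph{weight} for $\fF$ if
\[
E[\partial\phi(Z)^\top\dot Z]=E[\phi(Z)w(x)]\qquad(\phi\in\mathcal{C}).
\]
The left-hand side is the derivative of $E\phi(Z)$ in the chosen direction of $\sigma$. Taking $\phi=1$ shows that weights are centered. We use versions that are jointly measurable in $x$ and the path.

Weights add along consecutive intervals. Suppose that complete families on $(t_{j-1},t_j]$, $1\le j\le p$, have vectors $Z^{(j)}$ and weights $w_j$ with $\|w_j(x)\|_2$ of polynomial growth. Then, for $\Phi\in\mathcal{C}$, the derivative of $E\Phi(Z^{(1)},\dots,Z^{(p)})$ is
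\begin{equation}\label{eq:chain}
E\Big[\Phi(Z^{(1)},\dots,Z^{(p)})\sum_jw_j(X_{t_{j-1}})\Big].
\end{equation}
To see this, give each interval its own copy of $\sigma$. By the $L^q$-differentiability of the flow, the expectation is $C^1$ in these copies. By completeness, $X_{t_j}-X_{t_{j-1}}$ is a linear function of $Z^{(j)}$. Hence $E[\Phi|\F_{t_j}]$ is a function in $\mathcal{C}$ of $Z^{(1)},\dots,Z^{(j)}$, and this function involves only the later copies. Conditioning on $\F_{t_{j-1}}$ identifies the derivative in the $j$-th copy with the $j$-th term of~\eqref{eq:chain}.

\begin{lem}\label{lem:weight}
If $\lambda\le1$ and $\fF$ is complete on $J$ with $m$ elements, then there is a weight such that
\[
\|w(x)-g(x,Z^0)\|_2\le Cm\sqrt\lambda\,V(x)^C.
\]
The constants do not depend on $J$ or on the partitions.
\end{lem}

\begin{proof}
We use Malliavin calculus on $H=L^2(J;\R^d)$, with derivative $D$, divergence $\delta$ and Sobolev norms $\|\cdot\|_{j,q}$; see~\cite[Chapters 1 and 2]{nua}. Recall that $E\langle DF,U\rangle_H=E[F\delta(U)]$ and $\|\delta(U)\|_2\le\|U\|_{1,2}$. With $Y_t=\partial_xX_t$, we have $D_uX_t=Y_tY_u^{-1}b_u(X_u)$ for $u\le t$. The processes $Y$, $Y^{-1}$, $\dot X$ and the Malliavin derivatives of $X$ and $\dot X$ solve linear equations with bounded coefficients. The usual moment estimates for these equations show that $\sup_t|Y_t^{\pm1}|$, $D_uX_t$, $D_uD_{u'}X_t$ and $D_u\dot X_t$ are bounded in every $L^q$, that $\|\dot X_t\|_q\le C\sqrt\lambda$, and that $\|Y_t^{-1}-Y_u^{-1}\|_q\le C|t-u|^{1/2}$. Integrating over $J$, we get
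\begin{equation}\label{eq:sob0}
\sup_{t\in J}\big(\|X_t-x\|_{2,q}+\|\dot X_t\|_{1,q}\big)\le C\sqrt\lambda\,V(x).
\end{equation}
In Steps 1--4 we assume that $m\lambda\le d$.

\emph{Step 1: freezing the state.} For $f\in\fF$,
\[
(Z-Z^0)_f=\int f_t^\top\mu_t(X_t)\,dt+\int f_t^\top\{b_t(X_t)-b_t(x)\}\,dW_t.
\]
For an adapted integrand $G$ and $|f|_H=1$, the Hilbert-valued Burkholder--Davis--Gundy inequality gives $\|\int f^\top G\,dW\|_{j,q}\le C\sup_t\|G_t\|_{j,q}$. For a Lebesgue integral the same bound holds with an extra factor $\sqrt\lambda$. Apply these bounds and~\eqref{eq:sob0} to the display and to its derivative in $\sigma$. Minkowski's inequality over $f\in\fF$ then yields
\begin{equation}\label{eq:sob}
\|Z-Z^0\|_{2,q}+\|\dot Z-\dot Z^0\|_{1,q}\le C\sqrt{m\lambda}\,V(x).
\end{equation}
We view $DZ$ as an operator from $H$ to $\R^m$. Since $DZ^0=\sA$ and $D^2Z^0=0$, the operator norm $\|DZ\|$ and the Hilbert--Schmidt norm $|D^2Z|$ are at most $CV(x)$ in every $L^q$.

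\emph{Step 2: the Malliavin matrix $M=DZ(DZ)^*$.} Let $s=t_0<\dots<t_p=s+\lambda$ be all the endpoints of the partitions, so that $p\le m$. For $z\in\R^m$, put $y_t=\int_s^t\sum_fz_ff_u\,du$. Then
\[
\int f^\top dy=z_f,\qquad|y_t|^2\le\lambda|z|^2,\qquad\sum_j\frac{|y_{t_j}-y_{t_{j-1}}|^2}{t_j-t_{j-1}}=|z|^2.
\]
Define a random element $u$ of $H$ by
\[
u_t=b_t^{-1}(X_t)Y_t\,\frac{Y_{t_j}^{-1}y_{t_j}-Y_{t_{j-1}}^{-1}y_{t_{j-1}}}{t_j-t_{j-1}},\qquad t\in(t_{j-1},t_j].
\]
A telescoping sum shows that $(DX_{t_j})u=y_{t_j}$ for every $j$, and hence $(DZ)u=z$. Also $|u|_H^2\le\Xi|z|^2$, where
\[
\Xi=C\sup_t|Y_t|^2\Big(\sup_t|Y_t^{-1}|^2+\lambda\sum_j\frac{|Y_{t_j}^{-1}-Y_{t_{j-1}}^{-1}|^2}{t_j-t_{j-1}}\Big),\qquad\|\Xi\|_q\le C(1+m\lambda)\le C.
\]
Therefore $|z|^2=\langle(DZ)^*z,u\rangle_H\le(z^\top Mz)^{1/2}\Xi^{1/2}|z|$. It follows that $\|M^{-1}\|\le\Xi$.

\emph{Step 3: a direction for the Gaussian model.} Put
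\[
U^0=\sA^*S^{-1}\dot Z^0-(\mathcal{E}-\sP)\dot\sA^*S^{-1}Z^0.
\]
Since $\sA(\mathcal{E}-\sP)=0$, we have $\sA U^0=\dot Z^0$. All operators here are bounded, so $\|U^0\|_{1,q}\le C\sqrt m$. As $U^0$ is linear in $W$ and takes values in a fixed finite-dimensional space, $\delta(U^0)$ is the centered version of
\[
(Z^0)^\top S^{-1}\dot Z^0-(\dot Z^0)^\top S^{-1}Z^0+(Z^0)^\top S^{-1}\sA\dot\sA^*S^{-1}Z^0=\frac12(Z^0)^\top QZ^0.
\]
Here we used $\dot S=\sA\dot\sA^*+\dot\sA\sA^*$. Thus $\delta(U^0)=g(x,Z^0)$. The second term of $U^0$ serves to cancel the unobserved variable $\dot Z^0$.

\emph{Step 4: correcting the direction.} Put
\[
\varsigma=\dot Z-(DZ)U^0=(\dot Z-\dot Z^0)-D(Z-Z^0)U^0,\qquad U^1=(DZ)^*M^{-1}\varsigma.
\]
By~\eqref{eq:sob}, $\|\varsigma\|_{1,q}\le Cm\sqrt\lambda\,V(x)$. We have $DM^{-1}=-M^{-1}(DM)M^{-1}$ and $|DM|\le2\|DZ\||D^2Z|$. Hence
\[
|U^1|_H+|DU^1|\le C(1+\|DZ\|+|D^2Z|+\Xi)^5(|\varsigma|+|D\varsigma|),
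\]
and Steps 1 and 2 give $\|U^1\|_{1,2}\le Cm\sqrt\lambda\,V(x)^C$. By construction, $(DZ)(U^0+U^1)=\dot Z$. The chain rule and duality show that $w=\delta(U^0+U^1)$ is a weight, and $w-g=\delta(U^1)$ satisfies the required bound.

\emph{Step 5: the case $m\lambda>d$.} Apply Steps 1--4 on each $(t_{j-1},t_j]$ with the trivial partitions, for which the family has $d$ elements. The resulting weights satisfy $\|w_j(x)\|_2\le CV(x)^C$. The vector $Z$ is a linear function of the increments over these intervals. By~\eqref{eq:chain}, $w=\sum_jw_j(X_{t_{j-1}})$ is therefore a weight for $\fF$. Its terms are martingale differences, so
\[
\|w\|_2+\|g\|_2\le C\sqrt m\,V(x)^C\le Cm\sqrt\lambda\,V(x)^C.\qedhere
\]
\end{proof}

We can now prove the main estimate.

\begin{prop}\label{prop:score}
There are numbers $\delta_n\to0$ such that, for every $\gamma\in\Theta$ and every function $\Phi\in\mathcal{C}$ of the observations,
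\begin{equation}\label{eq:score}
\big|\epsilon_n\partial_\gamma E_\gamma[\Phi]-E_\gamma[\Phi\,\Delta_n(\gamma)]\big|\le\delta_n\Var_\gamma(\Phi)^{1/2}.
\end{equation}
Moreover, for all $\gamma,\gamma'\in\overline\Theta$,
\begin{equation}\label{eq:lip}
|\epsilon_n(B_n(\gamma)-B_n(\gamma'))|\le\delta_n|\epsilon_n^{-1}(\gamma-\gamma')|.
\end{equation}
\end{prop}

\begin{proof}
Our estimates are uniform in the true value, so we may take $\gamma=\gamma_0$. Let $w_k$ be the vector of weights for $\fF_k^+$ given by Lemma~\ref{lem:weight}, one for each coordinate of $\sigma$. The observations are an affine function of the vectors $(\int f^\top dX)_{f\in\fF_k^+}$, $1\le k\le L$. Hence~\eqref{eq:chain} applies to $\Phi$. For the drift parameter, variation of constants gives
\[
\partial_\theta X_t=\int_0^tD_sX_t\,(b_s^{-1}\partial_\theta\mu_s)(X_s)\,ds,
\]
so duality applies with an adapted direction. Together these facts give
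\[
\epsilon_n\partial_\gamma E_\gamma[\Phi]\big|_{\gamma=\gamma_0}=E[\Phi\,\mathcal{W}_n],\qquad
\mathcal{W}_n=\epsilon_n\begin{pmatrix}\sum_kw_k(\bar X_k)\\ \int_0^T(b_t^{-1}\partial_\theta\mu_t)^\top(X_t)\,dW_t\end{pmatrix}.
\]
The variables $w_k(\bar X_k)-g_k(\bar X_k,Z_k^0)$ are martingale differences. By Lemmas~\ref{lem:weight}, \ref{lem:rank} and~\ref{lem:blocks},
\[
\|\mathcal{W}_n-\mathcal{M}_n\|_2^2\le\frac Cn\sum_k\{\ell(m_k^+)^2+m_k^+-m_k\}+C\ell\le CK\ell+o(1)\to0.
\]
Lemma~\ref{lem:qscore} then shows that $\|\mathcal{W}_n-\Delta_n\|_2\to0$. Both vectors are centered, so~\eqref{eq:score} follows from the Cauchy--Schwarz inequality.

Next, differentiate $B_n(\gamma)=E_\gamma[\GG_n(\gamma)]$, and apply~\eqref{eq:score} to the coordinates of $\Delta_n$. By~\eqref{eq:jac} and Lemma~\ref{lem:qscore},
\[
\epsilon_n\partial_\gamma B_n(\gamma_0)\epsilon_n=E[\epsilon_n\partial_\gamma\GG_n(\gamma_0)\epsilon_n]+E[\Delta_n\Delta_n^\top]+o(1)=-\Gamma_n+\Gamma_n+o(1),
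\]
uniformly in $\gamma_0\in\Theta$. Since $\Theta$ is convex and $B_n$ is continuous on $\overline\Theta$, we obtain~\eqref{eq:lip} after enlarging $\delta_n$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:null} and~\ref{thm:alt}}

Put
\[
u_{[j]}=\epsilon_n^{-1}(\gamma_{[j]}-\gamma_0),\qquad
\Delta_{n,j}=\epsilon_n\partial_\gamma\LL_{n,j}(\gamma_0),\qquad
y_j=\epsilon_n(\beta_j-B_n(\gamma_{[j]})).
\]
In all three cases, $\max_jE|y_j|\to0$. This is trivial for (a). For (b) and (c), it follows from the variance bound and the bias bound of Lemma~\ref{lem:qscore}, respectively, which are uniform in the parameter. No other property of $\beta_j$ will be used.

By~\eqref{eq:lip} and~\eqref{eq:third}, for all $j$,
\begin{equation}\label{eq:contr}
|\Delta_{n,j}-\Delta_n|\le\delta_n'|u_{[j]}|+|y_j|,\qquad
\delta_n'=\delta_n+(nT)^{-1/2}\sup_\gamma|\partial_\sigma\partial_\theta\HH_n^2|\overset{P}{\to}0.
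\end{equation}
Taylor's formula with integral remainder and~\eqref{eq:ulln} give, for $(\sigma,\theta)=\gamma_0+\epsilon_nu\in\overline\Theta$,
\begin{equation}\label{eq:taylor}
\LL_{n,j}(\gamma_0+\epsilon_nu)-\LL_{n,j}(\gamma_0)=u^\top\Delta_{n,j}+n\Y_{1,n}(\sigma)+T\Y_{2,n}(\sigma_{[j]},\theta)+o_p(1)|u|^2,
\end{equation}
where the $o_p(1)$ is uniform in $u$ and $j$. By Lemma~\ref{lem:ident}, there is $c_0>0$ such that, with probability tending to one, $\delta_n'\le c_0/2$ and
\begin{equation}\label{eq:concave}
\LL_{n,j}(\gamma_0+\epsilon_nu)-\LL_{n,j}(\gamma_0)\le|u||\Delta_{n,j}|-c_0|u|^2\quad\text{for all such $u$ and all $j$}.
\end{equation}
The left-hand side is nonnegative at a maximizer. On this event, therefore,
\[
|u_{[j+1]}|\le c_0^{-1}|\Delta_{n,j}|\le\frac12|u_{[j]}|+c_0^{-1}(|\Delta_n|+|y_j|).
\]
Since $|u_{[0]}|\le C\sqrt n$ and $2^{-j_n}\sqrt n\to0$, iteration yields
\[
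|u_{[j_n]}|\le o(1)+2c_0^{-1}|\Delta_n|+c_0^{-1}\sum_{j<j_n}2^{j+1-j_n}|y_j|=O_p(1).
\]
Hence $\sigma_{[j_n]}\overset{P}{\to}\sigma_0$, and $\Delta_{n,j_n}=\Delta_n+o_p(1)$ by~\eqref{eq:contr}. Inserting this into~\eqref{eq:taylor}, we obtain for every $M>0$
\begin{equation}\label{eq:quad}
\sup_{|u|\le M}\Big|\LL_n(\gamma_0+\epsilon_nu)-\LL_n(\gamma_0)-u^\top\Delta_n+\frac12u^\top\Gamma_nu\Big|\overset{P}{\to}0.
\end{equation}
By~\eqref{eq:concave}, the rescaled maximizer over $\overline\Theta$ is tight. Since $\Gamma_n\ge c\mathcal{E}$, it follows from~\eqref{eq:quad} that
\begin{equation}\label{eq:est}
\epsilon_n^{-1}(\hat\gamma_n-\gamma_0)=\Gamma_n^{-1}\Delta_n+o_p(1).
\end{equation}

Suppose that $H_0$ holds. Then $\gamma_0\in\overline\Theta_0$, so the rescaled maximizer over $\overline\Theta_0$ is tight as well. Maximizing the quadratic function in~\eqref{eq:quad} with and without the constraint $u_\vartheta=0$, we find
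\begin{equation}\label{eq:T}
\mathcal{T}_n=\big|(\Gamma_n^*)^{-1/2}(\Delta_{n,\vartheta}-\Gamma_{n,\vartheta\eta}\Gamma_{n,\eta\eta}^{-1}\Delta_{n,\eta})\big|^2+o_p(1),
\end{equation}
where $\Gamma_n^*$ is formed from $\Gamma_n$ as $\Gamma^*$ is from $\Gamma$. The vector inside the norm is the image of $\Gamma_n^{-1/2}\Delta_n$ under a nonrandom matrix with $r$ orthonormal rows. Theorem~\ref{thm:null} follows from Lemma~\ref{lem:qscore}.

Suppose that $H_1$ holds, and let $a>0$ be the distance from $\gamma_0$ to $\overline\Theta_0$. Every point $\gamma_0+\epsilon_nu$ of $\overline\Theta_0$ has $|u|\ge a\sqrt T$. With probability tending to one, \eqref{eq:concave} gives
\[
\mathcal{T}_n\ge2\Big(\LL_n(\gamma_0)-\max_{\overline\Theta_0}\LL_n\Big)\ge2\inf_{|u|\ge a\sqrt T}\big(c_0|u|^2-|u||\Delta_{n,j_n}|\big)\ge c_0a^2T.
\]
This proves Theorem~\ref{thm:alt}.\qed

\subsection{Proof of Theorems~\ref{thm:lan} and~\ref{thm:aumpi}}

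\subsubsection*{Proof of Theorem~\ref{thm:lan}}

In view of Lemmas~\ref{lem:ident} and~\ref{lem:qscore} and of~\eqref{eq:est}, only the likelihood expansion remains. For $0\le t\le1$, put $\gamma_t=\gamma_0+t\epsilon_nu_n$, and define the statistics
\[
\xi=u_n^\top\Delta_n,\qquad\kappa=-u_n^\top\epsilon_n\partial_\gamma\GG_n(\gamma_0)\epsilon_nu_n.
\]
Expand $\GG_n(\gamma_t)$ around $\gamma_0$, and use~\eqref{eq:lip} and~\eqref{eq:third}, the latter with true value $\gamma_t$. This gives
\begin{equation}\label{eq:lin}
\sup_{0\le t\le1}E_{\gamma_t}|u_n^\top\Delta_n(\gamma_t)-\xi+t\kappa|\le C(\delta_n+n^{-1/2}+T^{-1/2})\to0.
\end{equation}

Fix a smooth function $\chi:\R^2\to[0,1]$ with compact support. For a function $\phi\in\mathcal{C}$ of the observations with $|\phi|\le1$, let
\[
\Phi_t=\phi\,\chi(\xi,\kappa)\exp(-t\xi+t^2\kappa/2).
\]
Then $\Phi_t\in\mathcal{C}$, and $|\Phi_t|$ is bounded by a constant that depends only on $\chi$. By~\eqref{eq:score} and~\eqref{eq:lin},
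\[
\frac{d}{dt}E_{\gamma_t}[\Phi_t]=E_{\gamma_t}\big[\Phi_t\{u_n^\top\Delta_n(\gamma_t)-\xi+t\kappa\}\big]+O(\delta_n)\to0,
\]
uniformly in $t$ and $\phi$. Integrate over $t\in[0,1]$ and take the supremum over $\phi$. We find that the signed measure
\[
\chi(\xi,\kappa)\big(e^{-\xi+\kappa/2}\,dP_{\gamma_1,n}-dP_{\gamma_0,n}\big)
\]
tends to zero in total variation. So does its absolutely continuous part with respect to $P_{\gamma_0,n}$, that is,
\[
E_{\gamma_0}\Big[\chi(\xi,\kappa)\Big|e^{-\xi+\kappa/2}\frac{dP_{\gamma_1,n}}{dP_{\gamma_0,n}}-1\Big|\Big]\to0.
\]
The pair $(\xi,\kappa)$ is tight under $\gamma_0$, and $\chi$ may equal one on any given compact set. Hence the log-likelihood ratio is $\xi-\kappa/2+o_p(1)$. Finally, $\kappa=u_n^\top\Gamma_nu_n+o_p(1)$ by~\eqref{eq:jac}.\qed

\subsubsection*{Proof of Theorem~\ref{thm:aumpi}}

The sampling times may now be random. The expansion~\eqref{eq:T} remains valid by the conditioning argument at the start of this section. By Theorem~\ref{thm:lan}, \eqref{eq:conv} and Le Cam's first and third lemmas, $P_{\gamma_0+\epsilon_nu,n}$ is contiguous to $P_{\gamma_0,n}$, and $\Delta_n\overset{d}{\to}\mathcal{N}(\Gamma u,\Gamma)$ under it. In case (b), the conditional law of the simulated samples given the data is free of the true parameter, so contiguity extends to these samples. Thus~\eqref{eq:T} also holds under the local alternative. The vector inside its norm converges in law to $N+(\Gamma^*)^{1/2}u_\vartheta$. This proves~\eqref{eq:power}. In particular, $(\psi_n)$ has asymptotic level $\alpha$, and it satisfies~\eqref{eq:inv} with $\varphi(z)=1_{\{|z|^2\ge c_\alpha\}}$.

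The upper bound for competing tests is the argument of~\cite{chs}, which we include because the rate $\epsilon_n$ is a matrix. Let $(\psi_n')$ be asymptotically invariant and of asymptotic level $\alpha$. Fix $u$, and put $u_\eta^0=u_\eta+\Gamma_{\eta\eta}^{-1}\Gamma_{\eta\vartheta}u_\vartheta$. Choose a subsequence along which $\pi_n(u)$ tends to its upper limit and~\eqref{eq:inv} holds. Taking $u_\vartheta=0$ in~\eqref{eq:inv} gives $E\varphi(N)\le\alpha$. The test $\varphi$ is a function of $|z|^2$, and the density of $\chi_r^2(\delta)$ relative to that of $\chi_r^2$ is nondecreasing. By the Neyman--Pearson lemma, $E\varphi(N+(\Gamma^*)^{1/2}u_\vartheta)$ is at most the limit in~\eqref{eq:power}. The same proof applies along any subsequence on which~\eqref{eq:conv} holds.\qed

\subsection{Proof of Proposition~\ref{prop:stat}}

Stationarity and~\eqref{eq:wait} give $\sup_nE\mathcal{Q}_n<\infty$, so (A3) holds. The convergence of $\Gamma_{2,n}$ follows from the convergence of the law of $AX_t$ and the moment bounds in (A2).

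Let $\I(x;s,t)$ be the matrix~\eqref{eq:I} for the family formed by the intervals between consecutive points of $\mathsf{N}^l$ in $[s,t]$, $1\le l\le d$. Its norm is at most $C\sum_l\mathsf{N}^l((s,t])$. For $s<t<t'$, removing the at most $d$ intervals that straddle $t$ makes the covariance matrix block diagonal. Lemma~\ref{lem:rank} therefore gives
\[
\|\I(x;s,t')-\I(x;s,t)-\I(x;t,t')\|\le C.
\]
Thus each entry of $\I(x;s,t)$, increased by $C$, is a stationary subadditive array. By Kingman's theorem~\cite{kin}, a stationary integrable subadditive array whose means are bounded below linearly has an $L^1$ limit after division by the length. Hence $t^{-1}\I(x;0,t)$ converges in $L^1$ along the integers. By the two bounds above, it also converges along the reals, and
\[
E\|\I(x;s,s+t)-\I(x;0,t)\|\le C(1+s)\qquad(s\ge0).
\]
The limit $\mathcal{J}(x)$ is therefore shift invariant, and it is nonrandom by ergodicity. It is bounded in $x$.

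The matrices $S_k$ are unchanged by a rescaling of time. After rescaling, both $\I_k(x)$ and $\I(x;(k-1)K,kK)$ come from subfamilies of $\fF_k^+$, and the second subfamily omits at most $2d$ elements. By Lemmas~\ref{lem:rank} and~\ref{lem:blocks}(ii),
\[
\sum_k\sup_x\|\I_k(x)-\I(x;(k-1)K,kK)\|=o_p(n).
\]
Let $\nu_n$ be the average of the laws of $A\bar X_k$, $1\le k\le L$. It converges to $\nu$ in total variation. By stationarity and the independence of $X$ and $\Pi_n$, the difference $\Gamma_{1,n}-\int\mathcal{J}\,d\nu_n$ is the sum of an $o_p(1)$ term and a term whose mean norm is at most
\[
\int E\|K^{-1}\I(\,\cdot\,;0,K)-\mathcal{J}\|\,d\nu_n.
\]
The integrand is bounded and tends to zero pointwise, so the integral tends to zero. Hence $\Gamma_{1,n}\overset{P}{\to}\int\mathcal{J}\,d\nu$.\qed

\end{document}
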